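\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\def\mat{\mathbf}
\def\Tr{\operatorname{Tr}}
\def\KF{\operatorname{KF}}
\def\OPT{\operatorname{OPT}}
\def\diag{\operatorname{diag}}
\def\mc{\operatorname{mc}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{The Best Spectral Guarantee for Feature Sparse PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feature sparse PCA (FSPCA) asks for $m$ principal components supported on a common set of $k$ out of $d$ features. Tian, Nie and Li bounded the relative error of their algorithms by a function of the eigenvalues of the covariance. We determine, up to an absolute constant, the best such function that a polynomial-time algorithm can achieve. It is essentially their sum over the eigenvalues after the $m$th, with each term capped at $1/m$. A single diagonal sort attains the capped bound, which their algorithms can miss by an unbounded factor. Our main result is a matching lower bound, valid unless $\mathrm{NP}\subseteq\mathrm{BPP}$, in which all $d$ eigenvalues are prescribed in advance. It applies when $k/d$ is below a constant and $\min\{m,k-m\}$ is polynomially large. It covers every spectrum of rank at most $d/2$ and, for $k\ge2m$, every convex spectrum. Assuming only $\mathrm P\neq\mathrm{NP}$, it shows that their sparsity threshold for Zipf-like spectra is optimal in this range.
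\end{abstract}

\section{Introduction}

Let $\mat A\succeq0$ be a $d\times d$ covariance matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. FSPCA selects $k$ features so that $m$ principal components of these features explain as much variance as possible. The problem is NP-hard, but Tian, Nie and Li \cite{TNL} showed that decaying eigenvalues make it easier. Their algorithm \textsc{Go} keeps the $k$ largest diagonal entries, and it is exact when $\operatorname{rank}(\mat A)\le m$. Run on the best rank-$m$ approximation of a general $\mat A$, it has relative error at most
\begin{equation}\label{eq:old}
\min\Big\{\frac{dG_1}{k},\frac{dG_2}{m}\Big\},\qquad
G_1=\frac{\sum_{i=m+1}^{2m}\lambda_i}{\sum_{i=1}^m\lambda_i},\qquad
G_2=\frac{\sum_{i=m+1}^{2m}\lambda_i}{\sum_{i=1}^d\lambda_i}.
\end{equation}
Their iterative algorithm \textsc{Ipu} inherits this bound. For $\lambda_i=i^{-t}$ with $t>1$, they deduce that $k=\Omega(d/(\varepsilon m^{t-1}))$ features suffice for error $\varepsilon$.

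Three questions remain. (1) Can the same eigenvalues support a better guarantee? (2) How fast does the problem become hard once the rank exceeds $m$? (3) Is the Zipf threshold a property of the problem, or only of the algorithm? General hardness theorems do not answer them, because a reduction normally produces whatever spectrum suits it.

We give a reduction that takes the spectrum as an input. All three answers are expressed by one quantity.

\begin{definition}[Capped tail]\label{def:phi}
For a nonzero spectrum $\lambda$ and $m\le k\le d$, put $\nu_i=\lambda_i-\lambda_d$, $h=\min\{m,k-m\}$, and
\[
\tau=\lambda_d+\frac{k}{dm}\sum_{i=1}^m\nu_i,\qquad\qquad
\Phi=\frac1m\sum_{j=1}^{h}\min\Big\{1,\frac{\nu_{m+j}}{\tau}\Big\}.
\]
\end{definition}

If $\lambda_d=0$ and $k\ge2m$, then removing the caps from $\Phi$ gives exactly $dG_1/k$.

\paragraph{Contributions.}
\begin{enumerate}
\item We prove that error $\Omega(\Phi)$ is unavoidable in polynomial time, spectrum by spectrum, under the hypotheses of Theorem~\ref{thm:lower} and Corollary~\ref{cor:family}. The hidden constant is absolute. No eigengap is assumed, and $\Phi$ may be exponentially small.
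\item We give an algorithm with error at most $\Phi$ on every input (Theorem~\ref{thm:upper}). There are inputs on which its approximation ratio tends to $1$ while those of \textsc{Go} and \textsc{Ipu} tend to $0$ (Claim~\ref{claim:go}).
\item We obtain the order of the best error at rank $m+1$, and we show that the Zipf threshold of \cite{TNL} binds all polynomial-time algorithms (Corollaries~\ref{cor:rank} and~\ref{cor:zipf}).
\end{enumerate}

\paragraph{Notations.} Eigenvalues are listed in nonincreasing order, and $\lambda_i=\nu_i=0$ for $i>d$. For a symmetric $\mat M$, $\KF_m(\mat M)$ is the sum of its $m$ largest eigenvalues. This function is convex, subadditive and monotone in the semidefinite order. We write $\mat M[S]$ for a principal submatrix, $\mat M_r$ for the eigendecomposition truncated to $r$ terms, $\oplus$ for a block diagonal sum, and $\|\cdot\|$ for the Euclidean or operator norm. The size of a maximum cut of a graph $G$ is $\mc(G)$.

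\section{Prior Work}

\paragraph{Spectral Guarantees.}
For one component, Papailiopoulos et al.\ \cite{PDK} bound the loss from low-rank truncation and divide it by a lower bound on the optimum. The bound \eqref{eq:old} follows this plan for $m$ components, and its conference version \cite{TNWL} also treats exponentially decaying spectra. Our upper bound uses the same plan, together with the shift invariance noted in \cite{TNL}. Its new ingredient is the choice of the truncation rank.

\paragraph{Algorithms for a Common Support.}
Del Pia \cite{DP} solves FSPCA exactly in polynomial time when the rank is fixed. Dey et al.\ \cite{DMW} develop relaxations and local search. Li and Xie \cite{LX} prove several approximation ratios, including $m/k$ for a greedy method, and give tight examples. Those examples limit particular algorithms and do not have a prescribed spectrum.

\paragraph{Hardness.}
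Sparse PCA with one component is NP-hard \cite{MI}. It is NP-hard to approximate within some constant, and hard within every constant under the small-set expansion hypothesis \cite{CPR}. If $\mat A$ is the Gram matrix of unit vectors, the FSPCA optimum equals $k$ exactly when $k$ of them lie in an $m$-dimensional subspace. Questions of this type are hard \cite{Kh,HM}, so hardness of \emph{exact} solution at rank $m+1$ is to be expected. We know of no earlier lower bound that matches an approximation guarantee for prescribed eigenvalues. Our reduction uses two familiar ideas: Max-Cut as the maximization of a convex quadratic, and Kashin's random subspaces that stay away from sparse vectors.

\section{Problem Setup}

The optimal value of FSPCA is
\[
\OPT(\mat A)=\max_{\mat W^\top\mat W=\mat I_m,\ \|\mat W\|_{2,0}\le k}\Tr(\mat W^\top\mat A\mat W)=\max_{|S|=k}\KF_m(\mat A[S]),
\]
where $\|\mat W\|_{2,0}$ counts nonzero rows. A solution has \emph{error} $\varepsilon$ if its value is $(1-\varepsilon)\OPT(\mat A)$. The lower bound needs the spectrum to have dropped somewhat by its midpoint.

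\begin{definition}[Regular spectrum]
Let $d_0=\lfloor d/2\rfloor$. A spectrum is \emph{regular} for $(m,k)$ if
\begin{equation}\label{eq:regular}
m\,\nu_{d_0+1}\le\tfrac23\,h\,\nu_{m+h}.
\end{equation}
\end{definition}

\begin{remark}
Every spectrum of rank at most $d/2$ is regular, also after a constant is added to all eigenvalues. This includes every sample covariance of at most $d/2$ points. If $2m\le k\le d/4$, every spectrum that is convex in $i$ is regular too, since convexity gives $\nu_{d_0+1}\le\frac{d-d_0-1}{d-2m}\nu_{2m}\le\frac23\nu_{2m}$.
\end{remark}

We reduce from the following gap problem.

\begin{lemma}[\cite{BK}, see also \cite{AK}]\label{lem:cut}
There is a rational $\rho\in(0,1)$ for which the following is NP-hard. Given a simple graph $G$ with $N$ vertices, edge set $E$ and maximum degree at most $3$, and an integer $0\le c\le|E|$, distinguish $\mc(G)\ge c$ from $\mc(G)\le c-\rho N$.
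\end{lemma}

\section{Optimization and Reduction Strategies}

\subsection{CAP: Truncating at the Level $\tau$}

The optimum is always at least $m\tau$. Discarding an eigenvalue $\nu_{m+j}$ therefore costs at most $\nu_{m+j}/(m\tau)$ in relative terms. Keeping it costs at most $1/m$, because the trace then counts one component too many. Algorithm~\ref{alg:cap} takes the cheaper option.

\begin{algorithm}[H]
\caption{Solve FSPCA with error at most $\Phi$}\label{alg:cap}
\begin{algorithmic}[1]
\Procedure{Cap}{$\mat A,m,k,d$}
\State $\mat B\gets\mat A-\lambda_d\mat I$;
\State $r\gets d$ if $k\le2m$, and $r\gets m+|\{1\le j\le m:\nu_{m+j}>\tau\}|$ otherwise;
\State $S\gets$ indices of the $k$ largest diagonal entries of $\mat B_r$;
\State \Return $m$ leading eigenvectors of $\mat A[S]$, padded with zero rows;
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Embedding a Graph in a Given Spectrum}

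After a shift, the main block of our hard instance is the Gram matrix of vectors in $\mathbb R^m\times\mathbb R^m$. The first factor carries the $m$ leading eigenvalues and the second carries the next $m$. There are three kinds of vectors.

\textbf{Anchors.} These span the first factor and are long enough that selecting them always pays. They keep the principal subspace close to that factor, even if $\lambda_m=\lambda_{m+1}$.

\textbf{Choices.} Each vertex $v$ has two vectors $(\mat a_v,\pm\mat b_v)$. Choosing signs $s_v$ creates the cross-covariance $\sum_vs_v\mat a_v\mat b_v^\top$. Tilting the principal subspace then gains an amount that measures the cut defined by $s$. The leading eigenvalues may exceed this gain by an exponential factor, so all $\mat a_v$ are given exactly the same length. A Fourier basis lets us do this without changing the quadratic form that encodes the cut.

\textbf{Fillers.} These are $\Theta(d)$ short vectors that absorb the unused part of the first $2m$ eigenvalues. They keep the optimum small, which makes the relative gap as large as $\Omega(\Phi)$.

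The remaining eigenvalues go into a separate block in which no $k$-sparse direction is competitive. Appendix~\ref{app:lower} gives the details.

\section{Theoretical Justification}

All proofs are in the appendix.

\subsection{Approximation Guarantee}

\begin{theorem}\label{thm:upper}
For every nonzero $\mat A\succeq0$ and all $m\le k\le d$, Algorithm~\ref{alg:cap} has error at most $\Phi$.
\end{theorem}

\begin{remark}
Let $a=\frac kd\sum_{i\le m}\lambda_i$ and $b=\sum_{i=m+1}^{2m}\lambda_i$. Since $m\tau\ge a$, we have $\Phi\le b/a=dG_1/k$. Since $\frac md\Tr\mat A\le a+b$, we also have $dG_2/m\ge b/(a+b)\ge\Phi/2$. In the other direction, both terms of \eqref{eq:old} can exceed $\Phi$ by an unbounded factor.
\end{remark}

\subsection{Matching Lower Bound}

\begin{theorem}[Main theorem]\label{thm:lower}
There are absolute constants $c_0,c_1>0$ and a randomized polynomial-time reduction with the following properties. Its input is an instance $(G,c)$ of Lemma~\ref{lem:cut}, integers $m<k\le c_0d$ with $h\ge3N^2$, and any regular spectrum $\lambda\in\mathbb Q_{\ge0}^d$ with $\Phi>0$. Its output is a rational symmetric matrix $\mat A$ with spectrum exactly $\lambda$ and a rational number $V_*>0$ such that:
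\begin{enumerate}
\item[(a)] if $\mc(G)\ge c$, then $\OPT(\mat A)\ge V_*$;
\item[(b)] if $\mc(G)\le c-\rho N$, then $\OPT(\mat A)\le(1-c_1\Phi)V_*$ with probability at least $9/10$.
\end{enumerate}
If $\nu_{2m+1}\le\frac23\nu_m$, the reduction is deterministic and (b) always holds.
\end{theorem}

To state the consequences, define a \emph{family} to be a sequence of triples $(\lambda,m,k)$, indexed by $s=1,2,\dots$ and computable in time polynomial in $s$, in which $\lambda$ is rational, $k\le c_0d$ and $h\ge s$. In particular $h\ge d^{\Omega(1)}$. An algorithm \emph{for the family} only has to handle matrices with these spectra and parameters.

\begin{corollary}\label{cor:family}
Fix any family of regular spectra with $\Phi>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm for the family guarantees error $c_1\Phi/2$. If $\nu_{2m+1}\le\frac23\nu_m$ throughout the family, the same holds unless $\mathrm P=\mathrm{NP}$.
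\end{corollary}

In this sense the best polynomial-time error is $\Theta(\Phi)$. For $k>m$, we have $\Phi=0$ exactly when $\lambda_{m+1}=\lambda_d$, which is the spiked case solved in \cite{TNL}. No regular family outside that case can be solved exactly in polynomial time.

\begin{corollary}[One extra eigenvalue]\label{cor:rank}
Unless $\mathrm P=\mathrm{NP}$, the best polynomial-time error for any family of rank $m+1$ is
\[
\Theta\Big(\min\Big\{\frac1m,\ \frac dk\cdot\frac{\lambda_{m+1}}{\lambda_1+\dots+\lambda_m}\Big\}\Big).
\]
\end{corollary}

\begin{corollary}[Zipf-like distribution]\label{cor:zipf}
Fix a rational $t>1$ and a family with $k\ge2m$ in which $\lambda_i$ is $i^{-t}$ rounded to $d$ binary places. Unless $\mathrm P=\mathrm{NP}$, the best polynomial-time error is $\Theta_t(\min\{1,d/(km^{t-1})\})$. Hence a guarantee of error $\varepsilon$, for $\varepsilon$ below a constant depending on $t$, requires $k=\Omega_t(d/(\varepsilon m^{t-1}))$.
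\end{corollary}

\subsection{Computational Complexity}

Algorithm~\ref{alg:cap} uses an eigendecomposition of $\mat A$, one sort, and an eigendecomposition of order $k$. Of the first, it needs only $\lambda_d$ and the leading $2m$ eigenpairs. As in \cite{TNL}, Theorem~\ref{thm:upper} treats eigendecompositions as exact. Theorem~\ref{thm:lower} holds in the bit model.

\section{Discussion}

\subsection{GO and IPU Do Not Attain the Capped Bound}

Recall that \textsc{Ipu} forms the proxy $\mat A\mat W(\mat W^\top\mat A\mat W)^\dagger\mat W^\top\mat A$ and selects the set $S$ of its $k$ largest diagonal entries. It then replaces $\mat W$ by $m$ leading eigenvectors of $\mat A[S]$ and repeats.

\begin{claim}\label{claim:go}
Let $m\le k\le d/2$, and let $\lambda$ have rank at most $d/2$ with $\lambda_m>\lambda_{m+1}>0$. For some $\mat A$ with spectrum $\lambda$, both $\textsc{Go}(\mat A_m)$ and \textsc{Ipu} started from it have approximation ratio at most $4k/(dG_1)$.
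\end{claim}

For $\lambda=(1,\dots,1,\frac12,0,\dots,0)$ with $m$ ones, this ratio is at most $8km/d$. The ratio of \textsc{Cap} is at least $1-1/m$.

\subsection{On the Hypotheses}

None of the three hypotheses can simply be deleted. For the irregular spectrum $(1,\dots,1,0)$ and $m<k<d$, interlacing makes every support optimal, although $\Phi=h/m$. If $m$ and the rank are bounded, the problem is tractable by \cite{DP}. If $k=d$, it is ordinary PCA. We do not determine the best error for irregular spectra, for $h=d^{o(1)}$, or for $k>c_0d$. Our constants $c_0$ and $c_1$ are very small and have not been optimized.

\section{Examples}

Table~\ref{tab:ex} evaluates the two bounds on several regular spectra. Each satisfies the condition for a deterministic reduction.

\begin{table}[h]
\centering
\caption{Orders of magnitude for $2m\le k\le c_0d$.}\label{tab:ex}
\begin{tabular}{@{}lll@{}}
\toprule
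Spectrum & $dG_1/k$ & $\Phi$\\ \midrule
$m+q$ ones, then zeros ($1\le q\le m$) & $dq/(km)$ & $q/m$\\
$\lambda_i=i^{-t}$, $t>1$ & $d/(km^{t-1})$ & $\min\{1,d/(km^{t-1})\}$\\
$\lambda_i=2^{-i}$, with $2^m\ge d$ & $d/(k2^m)$ & $d/(k2^m)$\\ \bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

For regular spectra in the sparse regime with many components, the capped tail $\Phi$ is the best error that the eigenvalues can guarantee in polynomial time, up to a constant. The bound of Tian, Nie and Li can be improved by removing the noise floor, stopping the sum at index $\min\{2m,k\}$, and capping its terms. Beyond these changes, only the constant can be improved.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:upper}}

For $r\ge m$, let $S_r$ index the $k$ largest diagonal entries of $\mat B_r$, and put $T_r=m\lambda_d+\Tr\mat B_r[S_r]$. Averaging the diagonal gives $T_r\ge m\tau$. Since $\mat B\succeq\mat B_r\succeq0$ and $\operatorname{rank}(\mat B_r)\le r$,
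\begin{equation}\label{eq:sandwich}
\KF_m(\mat A[S_r])\ge\frac mrT_r,\qquad\qquad \OPT(\mat A)\le T_r+\sum_{i=r+1}^{r+m}\nu_i .
\end{equation}
The second inequality is subadditivity applied to $\mat B_r+(\mat B-\mat B_r)$. Taking $r=m$ in the first shows $\OPT(\mat A)\ge m\tau$.

Suppose $k\le2m$, so that $r=d$. Then
\[
\OPT(\mat A)-\KF_m(\mat A[S])\le T_d-\KF_m(\mat A[S])=\sum_{i=m+1}^k\lambda_i(\mat B[S]).
\]
The $i$th term is at most $\nu_i$ by interlacing. It is also at most $\KF_m(\mat B[S])/m\le\OPT(\mat A)/m$. Dividing by $\OPT(\mat A)\ge m\tau$ bounds the error by $\Phi$.

Suppose $k>2m$, and put $x=(r-m)/m$. If $x=1$, then $\Phi=1$ and there is nothing to prove. Otherwise let $y\le1$ be the mean of $\nu_i/\tau$ over $r<i\le2m$. Then $1-\Phi=(1-x)(1-y)$. Monotonicity gives $\sum_{i=r+1}^{r+m}\nu_i\le m\tau y\le yT_r$. By \eqref{eq:sandwich}, the approximation ratio is at least
\[
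\frac1{(1+x)(1+y)}\ge(1-x)(1-y)=1-\Phi.\tag*{\qed}
\]

\section{Auxiliary Lemmas}

The lower estimate in the first lemma is the proxy inequality of \cite{TNL} in block form.

\begin{lemma}\label{lem:block}
Let $\mat M=\left[\begin{smallmatrix}\mat P&\mat C\\ \mat C^\top&\mat Q\end{smallmatrix}\right]\succeq0$, where $\mat P$ is $m\times m$. Suppose $\mat P\succ q\mat I$ and $\mat Q\preceq q\mat I$ for some $q\ge0$. Then
\[
\Tr(\mat C^\top\mat P^{-1}\mat C)\le\KF_m(\mat M)-\Tr\mat P\le\Tr\big(\mat C^\top(\mat P-q\mat I)^{-1}\mat C\big).
\]
\end{lemma}
\begin{proof}
For $\mat Y\succ0$, the matrix $\mat N(\mat Y)=\left[\begin{smallmatrix}\mat Y&\mat C\\ \mat C^\top&\mat C^\top\mat Y^{-1}\mat C\end{smallmatrix}\right]$ is positive semidefinite of rank $m$, so its $\KF_m$ equals its trace. The Schur complement gives $\mat M\succeq\mat N(\mat P)$. The bound $\mat Q-q\mat I\preceq0$ gives $\mat M-q\mat I\preceq\mat N(\mat P-q\mat I)$.
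\end{proof}

\begin{lemma}\label{lem:add}
For $\mat M\succeq0$ of order at least $m$ and any vector $\mat z$,
\[
\|\mat z\|^2-\lambda_m(\mat M)\le\KF_m(\mat M+\mat z\mat z^\top)-\KF_m(\mat M)\le\|\mat z\|^2.
\]
\end{lemma}
\begin{proof}
The upper bound is subadditivity. For the lower bound, take the trace of $\mat M+\mat z\mat z^\top$ on an $m$-dimensional subspace containing $\mat z$ and $m-1$ leading eigenvectors of $\mat M$.
\end{proof}

Let $\mat F_n$ be the real orthogonal Fourier matrix, with columns indexed by $j$ and rows in the following order. The first row is constant. Next come the pairs $\sqrt{2/n}\cos(2\pi aj/n)$ and $\sqrt{2/n}\sin(2\pi aj/n)$ for $1\le a<n/2$. If $n$ is even, the last row is $(-1)^j/\sqrt n$.

\begin{lemma}\label{lem:fourier}
Let $\mat D\succeq0$ be diagonal with nonincreasing entries. Every column $\mat f$ of $\mat F_n$ satisfies $\Tr\mat D/(2n)\le\mat f^\top\mat D\mat f\le2\Tr\mat D/n$.
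\end{lemma}
\begin{proof}
Each squared entry is at most $2/n$, which gives the upper bound. The first $t$ squared entries sum to $t/n$ for odd $t$, and hence to at least $t/(2n)$ for every $t$. Summation by parts gives the lower bound.
\end{proof}

\begin{lemma}\label{lem:spread}
There are rational constants $\gamma\in(0,\frac13]$ and $c_2>0$ with the following property. Let $1\le k\le c_2d$ and $3d/8\le d'\le d''\le d$, and let $\mat H$ be a uniformly random $d'\times d''$ sign matrix. With probability at least $9/10$, every $k$-sparse unit vector has squared distance at least $3\gamma$ from $\ker\mat H$.
\end{lemma}
\begin{proof}
We use two standard estimates, with absolute constants $a,b>0$, each of which fails with probability $e^{-\Omega(d)}$. First, if $k\log(d''/k)\le ad'$, then $\|\mat H\mat x\|^2\ge d'/4$ for all $k$-sparse unit $\mat x$ \cite[Theorem 5.2]{BDDW}. Second, $\|\mat H\|^2\le bd$ \cite[Theorem 4.4.5]{Ver}. A small $c_2$ ensures the sparsity condition and makes $d\ge1/c_2$ large. Then $\operatorname{dist}(\mat x,\ker\mat H)^2\ge\|\mat H\mat x\|^2/\|\mat H\|^2\ge3/(32b)$.
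\end{proof}

\begin{lemma}\label{lem:jacobi}
Given a rational symmetric $d\times d$ matrix $\mat B$ and a rational $\omega>0$, one can compute in polynomial time a rational orthogonal $\mat O$ such that the off-diagonal part of $\mat O^\top\mat B\mat O$ has Frobenius norm at most $\omega$.
\end{lemma}
\begin{proof}
We run Jacobi's method with rational rotations. While the off-diagonal norm $o$ exceeds $\omega$, choose an off-diagonal entry with $|b_{ij}|\ge o/d$. Under a rotation by $\varphi$ in the plane $(i,j)$, this entry is $2\|\mat B\|$-Lipschitz in $\varphi$ and vanishes at some $|\varphi|\le\pi/4$. Any angle within $\omega/(4d\|\mat B\|)$ of that root at least halves the entry. The sum of squares of the other off-diagonal entries is unchanged, so $o^2$ is multiplied by at most $1-1/d^2$. Choose such an angle with $\tan(\varphi/2)$ a rational of $O(\log(2+d\|\mat B\|/\omega))$ bits. The rotation is then rational. Polynomially many rotations suffice, and their product has polynomial bit size.
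\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Fix the absolute constants
\[
\theta=\min\Big\{\frac\gamma2,\frac\rho{660}\Big\},\quad
\eta=\frac{\theta^2}{88000},\quad
\xi=\frac{\rho\eta}{252},\quad
K=\frac{11000}{\theta\xi},\quad
c_0=\min\Big\{c_2,\frac1K\Big\}.
\]
Then $\theta\le1/6$, $\xi\le1/8$, $Kk\le d$ and $4k\le\xi d$. We first construct a real matrix $\mat A^\circ$ whose spectrum is close to $\lambda$. The last step makes the matrix rational and the spectrum exact.

\subsection{Dividing the Spectrum}

Put $\bar\tau=\max\{\tau,\nu_{m+h}\}$. Let $\ell_j=\frac13\min\{\nu_{m+j},\bar\tau\}$ for $j\le h$ and $\ell_j=0$ for $h<j\le m$. Their sum $L$ satisfies
\begin{equation}\label{eq:L}
L=\tfrac13m\bar\tau\Phi,\qquad L\ge\tfrac13h\nu_{m+h}.
\end{equation}
If $\bar\tau=\tau$, the equality is the definition of $\Phi$. Otherwise $\Phi=h/m$ and $L=h\bar\tau/3$.

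Let $d_1=\lfloor\xi d\rfloor$. The indices above $d_0$ contain at least $\lfloor1/(2\xi)\rfloor\ge1/(3\xi)$ disjoint runs of $d_1$ consecutive indices. On one of them, which we call the \emph{window}, the eigenvalues vary by some $\omega_0\le3\xi\nu_{d_0+1}$. By \eqref{eq:regular} and \eqref{eq:L},
\begin{equation}\label{eq:window}
m\omega_0\le6\xi L.
\end{equation}
Let $\sigma$ be the smallest eigenvalue in the window, and put $\alpha_i=\lambda_i-\sigma$. From $0\le\sigma-\lambda_d\le\nu_{d_0+1}\le\frac23\nu_{m+h}$ we get
\begin{equation}\label{eq:alpha}
\tfrac13\nu_i\le\alpha_i\le\nu_i\quad(i\le m+h),\qquad
0\le\alpha_{d_0+1}\le\tfrac23\alpha_{m+h},\qquad \sigma\le2\bar\tau.
\end{equation}
Define
\[
\mu_0=\min\{\alpha_m,2\bar\tau\},\qquad
\mu_i=\max\Big\{\mu_0,\frac{Kk}d\alpha_i\Big\}\quad(1\le i\le m).
\]
Put $\mat D=\diag(\mu_1,\dots,\mu_m)$ and $\bar\mu=\Tr\mat D/m$. Since $\Phi>0$, we have $\mu_0>0$. The definitions give
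\begin{equation}\label{eq:mu}
\mu_i\le\alpha_i,\qquad \ell_j\le\min\{\alpha_{m+j},\mu_0\},\qquad \alpha_{m+h}\le\mu_0,\qquad
\frac{Kk}{dm}\sum_{i=1}^m\alpha_i\le\bar\mu\le(K+2)\bar\tau.
\end{equation}

\subsection{The Tail Block}

Put $\vartheta=(1-\gamma)\mu_0$. We construct a symmetric matrix $\mat Z$ of order $d_2=d-d_1-2m$. Its eigenvalues are the $\alpha_i$ with $i>2m$ outside the window, and it satisfies
\begin{equation}\label{eq:Z}
\mat x^\top\mat Z\mat x\le\vartheta\quad\text{for every $k$-sparse unit vector }\mat x.
\end{equation}

If $\nu_{2m+1}\le\frac23\nu_m$, then $\alpha_{2m+1}\le\min\{\frac23\alpha_m,\bar\tau\}\le\frac23\mu_0\le\vartheta$. In this case we take $\mat Z$ diagonal.

Otherwise, apply Lemma~\ref{lem:spread} with $d'=d-d_0-d_1$ and $d''=d_2$. Choose a rational subspace $Y\subseteq\ker\mat H$ of dimension $d_2-d'=d_0-2m$. Using rational orthogonal bases, give $\mat Z$ the eigenvalues $\alpha_{2m+1},\dots,\alpha_{d_0}$ on $Y$ and the other ones on $Y^\perp$. With probability at least $9/10$, every $k$-sparse unit $\mat x$ has $\delta=\operatorname{dist}(\mat x,Y)^2\ge3\gamma$. Then \eqref{eq:alpha} and \eqref{eq:mu} give
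\[
\mat x^\top\mat Z\mat x\le(1-\delta)\alpha_{m+h}+\tfrac23\delta\alpha_{m+h}\le\vartheta .
\]
This is the only use of randomness.

\subsection{Encoding the Graph}

Take $J=\lfloor h/(3N)\rfloor\ge N$ disjoint copies of $G$. They have $n=JN$ vertices in total, where $h/6\le n\le h/3$, and at most $3n/2$ edges. We can therefore assign distinct columns $\mat f_v$ and $\mat f_e$ of $\mat F_m$ to all vertices and edges. Define
\[
\mat u_v=7\mat f_v+\sum_{e\ni v}\pm\mat f_e,
\]
where each edge has opposite signs at its two endpoints. The Gram matrix of the $\mat u_v$ is $49\mat I$ plus the graph Laplacian, so $\sum_v\mat u_v\mat u_v^\top\preceq55\mat I$. By Lemma~\ref{lem:fourier}, each $\|\mat D^{1/2}\mat f\|$ lies between $\sqrt{\bar\mu/2}$ and $2\sqrt{\bar\mu/2}$. The triangle inequality gives
\begin{equation}\label{eq:r}
r_v:=\frac{\|\mat D^{1/2}\mat u_v\|}{\sqrt{\bar\mu/2}}\in[1,20].
\end{equation}

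The vectors in the second factor must use a constant share of $L$, however it is distributed among the $\ell_j$.

\begin{lemma}\label{lem:y}
One can construct vectors $\mat y_v\in\mathbb R^m$, rationals $\beta_1,\dots,\beta_J\ge0$ and $\chi\in\{1,\frac13\}$ such that:
\begin{enumerate}
\item[(i)] in copy $t$, $\|\mat y_v\|^2=\beta_t$ for each vertex and $\langle\mat y_v,\mat y_{v'}\rangle=\chi\beta_t$ for each edge $vv'$;
\item[(ii)] $\sum_v\mat y_v\mat y_v^\top\preceq\diag(\ell)$;
\item[(iii)] $\beta=\sum_t\beta_t$ satisfies $L/9\le\beta N\le L$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose first that $\sum_{j\le N}\ell_j\ge L/9$. For all $v$ in copy $t$, let $\mat y_v$ be $\sqrt{\ell_t/N}$ times the $t$th coordinate vector. Then $\chi=1$ and $\beta_t=\ell_t/N$. Since $J\ge N$, we have $\beta N\ge L/9$.

Now suppose that $\sum_{j\le N}\ell_j<L/9$. The $\ell_j$ are nonincreasing and $h/3\le(J+1)N\le h$, so
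\[
\sum_{j=N+1}^{(J+1)N}\ell_j\ge\frac L3-\frac L9=\frac{2L}9.
\]
Let $\mat G$ be the adjacency matrix of $G$, which satisfies $0\preceq\mat I+\mat G/3\preceq2\mat I$. Put $\beta_t=\ell_{tN}/2$. For copy $t$, take the columns of $\sqrt{\beta_t}\,(\mat I+\mat G/3)^{1/2}$ and place them in coordinates $(t-1)N+1,\dots,tN$. Then (i) and (ii) hold with $\chi=\frac13$. Moreover
\[
\beta N=\frac12\sum_{t=1}^JN\ell_{tN}\ge\frac12\sum_{j=N+1}^{(J+1)N}\ell_j\ge\frac L9.
\]
In both cases, taking traces in (ii) gives $\beta N\le L$.
\end{proof}

For $s\in\mathbb R^n$, let $\Psi(s)=\|\sum_vs_v\mat u_v\mat y_v^\top\|_F^2$. If $s$ is a sign vector that cuts $x_t$ edges of copy $t$, then
\[
\Psi(s)=\sum_{v,v'}s_vs_{v'}\langle\mat u_v,\mat u_{v'}\rangle\langle\mat y_v,\mat y_{v'}\rangle
=\sum_t\beta_t\big(49N+2|E|-2\chi(|E|-2x_t)\big).
\]
As $\Psi$ is convex, its maximum on the cube is attained at a sign vector. Hence
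\begin{equation}\label{eq:psi}
\max_{s\in[-1,1]^n}\Psi(s)=\psi(\mc(G)),\qquad \psi(x):=\beta\big(49N+2(1-\chi)|E|+4\chi x\big).
\end{equation}
For $0\le x\le|E|$ we have $49\beta N\le\psi(x)\le55\beta N$.

\subsection{The Main Block}

The \emph{anchors} are $\mat z_j=(\sqrt{1-\theta}\,\mat D^{1/2}\mat f_j,\ 0)\in\mathbb R^{2m}$, one for each column $\mat f_j$ of $\mat F_m$. The \emph{choices} are $\mat x_v^\pm=(\mat a_v,\pm\mat b_v)$, where
\[
\mat a_v=\sqrt{\frac\theta{110}}\,\frac{\mat D^{1/2}\mat u_v}{r_v},\qquad
\mat b_v=\sqrt{\frac\theta{800}}\,r_v\mat y_v .
\]
The factor $r_v$ equalizes the lengths of the $\mat a_v$ and cancels in the product:
\begin{equation}\label{eq:ab}
\|\mat a_v\|^2=\frac{\theta\bar\mu}{220},\qquad \mat a_v\mat b_v^\top=\sqrt\eta\,\mat D^{1/2}\mat u_v\mat y_v^\top .
\end{equation}
By \eqref{eq:r} and Lemma~\ref{lem:y},
\begin{equation}\label{eq:total}
\sum_j\mat z_j\mat z_j^\top=(1-\theta)\mat D\oplus0,\qquad
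\sum_{v,\pm}\mat x_v^\pm(\mat x_v^\pm)^\top\preceq\theta\mat D\oplus\theta\diag(\ell)\preceq\theta\mat D\oplus\theta\mu_0\mat I .
\end{equation}

To fit the budget, write $k-m=nw+w'$ with $0\le w'<n$. Then $1\le w\le6(k-m)/h\le6k/m$. Replace each choice by a \emph{group} of $w$ features equal to $\mat x_v^\pm/\sqrt w$. Replace $w'$ of the anchors by groups of two features equal to $\mat z_j/\sqrt2$, and let every other anchor be a group of one feature. This leaves the sums in \eqref{eq:total} unchanged. There are now $k-nw$ anchor features and $2nw$ choice features. Define the \emph{price}
\begin{equation}\label{eq:price}
p=\frac{\theta\bar\mu}{220w}\ge\frac{\theta m\bar\mu}{1320k}.
\end{equation}

Let $\boldsymbol\Lambda=\diag(\alpha_1,\dots,\alpha_{2m})$, and let $\mat R$ be $\boldsymbol\Lambda$ minus the two sums in \eqref{eq:total}. By \eqref{eq:mu}, $0\preceq\mat R\preceq\boldsymbol\Lambda$. Put
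\[
d_3=d_1+2m-(k+nw)\ge\xi d-2k\ge\xi d/2\ge2m.
\]
Let $\mat f'_i$ consist of the first $2m$ entries of column $i$ of $\mat F_{d_3}$. The \emph{fillers} are the $d_3$ features $\mat R^{1/2}\mat f'_i$, whose outer products sum to $\mat R$. By Lemma~\ref{lem:fourier}, \eqref{eq:mu} and \eqref{eq:price},
\begin{equation}\label{eq:filler}
\|\mat R^{1/2}\mat f'_i\|^2\le\frac{2\Tr\boldsymbol\Lambda}{d_3}\le\frac8{\xi d}\sum_{j=1}^m\alpha_j\le\frac{8m\bar\mu}{\xi Kk}=\frac{\theta m\bar\mu}{1375k}\le p .
\end{equation}

Let $\mat X$ be the Gram matrix of all $d_1+2m$ features. Their outer products sum to $\boldsymbol\Lambda$, so $\mat X$ has eigenvalues $\alpha_1,\dots,\alpha_{2m}$ and $d_1$ further zeros. Define
\[
\mat A^\circ=\sigma\mat I+(\mat X\oplus\mat Z).
\]
Its spectrum is $\lambda$ with the eigenvalues in the window replaced by $\sigma$.

\subsection{The Optimum of $\mat A^\circ$}

\begin{lemma}\label{lem:value}
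Let $T=(1-\theta)m\bar\mu+nwp$. Then
\[
\eta\,\psi(\mc(G))\le\OPT(\mat A^\circ)-m\sigma-T\le\frac{\eta\,\psi(\mc(G))}{1-2\theta}.
\]
The lower bound always holds, and the upper bound holds whenever \eqref{eq:Z} does.
\end{lemma}
\begin{proof}
For a set $S$ of features of the main block, let $\mat M(S)$ be the sum of their outer products. It has the same nonzero eigenvalues as $\mat X[S]$. Call $S$ \emph{standard} if it is a union of whole groups, contains all anchors, and contains no fillers.

\emph{Standard sets.} For a standard $S$, define $s_v\in\{-1,0,1\}$ as the indicator of the group of $\mat x_v^+$ minus that of the group of $\mat x_v^-$. By \eqref{eq:ab} and \eqref{eq:total}, the blocks of $\mat M(S)$ satisfy
\[
(1-\theta)\mat D\preceq\mat P\preceq\mat D,\qquad \mat Q\preceq\theta\mu_0\mat I,\qquad \Tr(\mat C^\top\mat D^{-1}\mat C)=\eta\Psi(s).
\]
Also $\mat P-\theta\mu_0\mat I\succeq(1-2\theta)\mat D$. If $S$ has $n'$ choice groups, then $|S|=k-nw+n'w$ and $\Tr\mat P=(1-\theta)m\bar\mu+n'wp$. Thus $\Tr\mat P+p(k-|S|)=T$. Lemma~\ref{lem:block} with $q=\theta\mu_0$ now gives
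\begin{equation}\label{eq:standard}
T+\eta\Psi(s)\le\KF_m(\mat M(S))+p(k-|S|)\le T+\frac{\eta\Psi(s)}{1-2\theta}.
\end{equation}

\emph{Lower bound.} Take a maximum cut in every copy, and select all anchors and the corresponding group at each vertex. This standard set has exactly $k$ features. Apply \eqref{eq:standard} and \eqref{eq:psi}.

\emph{Upper bound.} Define the convex function
\[
U(\mat M)=\KF_m(\mat M\oplus\vartheta\mat I_m)=\sum_{i=1}^m\max\{\lambda_i(\mat M),\vartheta\},
\]
and put $\mathcal L(S)=U(\mat M(S))+p(k-|S|)$. Consider a support of size $k$ in $\mat A^\circ$ whose part in the main block is $S$. By \eqref{eq:Z}, the selected submatrix of $\mat Z$ has no eigenvalue above $\vartheta$. The support therefore has value at most $m\sigma+U(\mat M(S))\le m\sigma+\mathcal L(S)$.

We now make $S$ standard without decreasing $\mathcal L$. The size of $S$ is unrestricted during this process.

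First, delete all fillers. By Lemma~\ref{lem:add} and \eqref{eq:filler}, each deletion lowers $U$ by at most $p$.

Second, treat the groups one at a time. The function $\mathcal L$ is convex in the number of features selected from a group, so we may select all of them or none.

Third, suppose the group of an anchor $\mat z_j$ is missing. Put $\delta_j=\mat f_j^\top\mat D\mat f_j\ge\max\{\mu_0,\bar\mu/2\}$. The vectors $\mat x=(a\mat D^{-1/2}\mat f_j,\ \mat y)$ with $a\in\mathbb R$ and $\mat y\in\mathbb R^m$ form a subspace of dimension $m+1$ orthogonal to every other anchor. Cauchy--Schwarz gives $\mat f_j^\top\mat D^{-1}\mat f_j\ge1/\delta_j$. Hence, by \eqref{eq:total},
\[
\mat x^\top\mat M(S)\mat x\le\theta a^2+\theta\mu_0\|\mat y\|^2\le\theta\delta_j\|\mat x\|^2 .
\]
As $\mat M(S)$ has order $2m$, the Courant--Fischer theorem yields $\lambda_m(\mat M(S))\le\theta\delta_j$. It follows that
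\[
\lambda_m(\mat M(S)\oplus\vartheta\mat I_m)\le\max\{\theta\delta_j,\vartheta\}\le(1-\gamma)\delta_j.
\]
Since $\|\mat z_j\|^2=(1-\theta)\delta_j$, Lemma~\ref{lem:add} shows that adding the group raises $U$ by at least $(\gamma-\theta)\delta_j\ge\theta\bar\mu/2\ge2p$. The group has at most two features, so $\mathcal L$ does not decrease. Repeat this for each missing anchor.

The resulting set is standard. It has $\lambda_m(\mat M(S))\ge(1-\theta)\mu_0\ge\vartheta$, so $U(\mat M(S))=\KF_m(\mat M(S))$. The upper bound follows from \eqref{eq:standard} and \eqref{eq:psi}.
\end{proof}

Define the rational numbers $V=m\sigma+T+\eta\psi(c)$ and $g=\rho\eta L/9$. In case (a), Lemma~\ref{lem:value} gives $\OPT(\mat A^\circ)\ge V$. In case (b), assume \eqref{eq:Z}. The slope of $\psi$ is at least $4\beta/3$, and $1/(1-2\theta)\le1+4\theta$. Therefore
\begin{equation}\label{eq:gap}
\OPT(\mat A^\circ)\le V-\tfrac43\rho\eta\beta N+220\,\theta\eta\beta N\le V-\rho\eta\beta N\le V-g.
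\end{equation}

\subsection{Making the Spectrum Exact}

Let $\omega=\xi L/(4m)$, a positive rational of polynomial bit size. The matrix $\mat A^\circ$ is built from rational data by sums, products, sines and cosines, divisions by $r_v\ge1$, and a bounded nesting of square roots. Square roots of positive semidefinite matrices satisfy $\|\mat M^{1/2}-\mat N^{1/2}\|\le\|\mat M-\mat N\|^{1/2}$ and can be approximated using Lemma~\ref{lem:jacobi}. So we can compute in polynomial time a rational symmetric $\mat B$ with $\|\mat B-\mat A^\circ\|\le\omega$.

Apply Lemma~\ref{lem:jacobi} to $\mat B$, and order the columns of $\mat O$ so that the diagonal of $\mat O^\top\mat B\mat O$ is nonincreasing. The reduction outputs
\[
\mat A=\mat O\diag(\lambda)\mat O^\top,\qquad V_*=V-g/4 .
\]
The matrix $\mat A$ is rational and has spectrum exactly $\lambda$. By Weyl's inequality, the $i$th diagonal entry of $\mat O^\top\mat B\mat O$ is within $2\omega$ of $\lambda_i(\mat A^\circ)$, which is within $\omega_0$ of $\lambda_i$. Hence $\|\mat A-\mat A^\circ\|\le\omega_0+4\omega$. By \eqref{eq:window},
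\[
|\OPT(\mat A)-\OPT(\mat A^\circ)|\le m(\omega_0+4\omega)\le7\xi L=g/4 .
\]
This proves (a). Together with \eqref{eq:gap}, it gives $\OPT(\mat A)\le V_*-g/2$ in case (b).

It remains to compare $g$ with $V_*$. We have $V_*>0$ because $V\ge49\eta\beta N>g$. Using $T\le m\bar\mu$ and \eqref{eq:L}, \eqref{eq:alpha}, \eqref{eq:mu},
\[
V_*\le2m\bar\tau+(K+2)m\bar\tau+55\eta L\le(K+5)m\bar\tau,\qquad
\frac g2=\frac{\rho\eta}{54}\,m\bar\tau\,\Phi .
\]
Thus (b) holds with $c_1=\rho\eta/(54(K+5))$. \qed

\section{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:family}]
Given $(G,c)$, apply Theorem~\ref{thm:lower} to the member of the family with index $s=3N^2$. An algorithm with error $c_1\Phi/2$ returns a support of value at least $(1-c_1\Phi/2)V_*$ in case (a). In case (b), every support has value at most $(1-c_1\Phi)V_*$, with probability at least $9/10$ or, for the deterministic reduction, with certainty. The difference is a positive rational of polynomial bit size. By Lemma~\ref{lem:jacobi}, we can evaluate the returned support accurately enough to distinguish the two cases. This solves the problem of Lemma~\ref{lem:cut}.
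\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
Here $\lambda_d=\nu_{d_0+1}=\nu_{2m+1}=0$, so the spectrum is regular and the reduction is deterministic. The displayed minimum equals $\Phi$. Apply Theorem~\ref{thm:upper} and Corollary~\ref{cor:family}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:zipf}]
Here $h=m$. Before rounding, $\lambda_{d_0+1}\le\frac12\lambda_{2m}$ and $\lambda_{2m+1}\le\frac12\lambda_m$. For large $d$, both hold after rounding with $\frac23$ in place of $\frac12$, and subtracting $\lambda_d$ preserves them. So the spectrum is regular and the reduction is deterministic. Next, $\sum_{i\le m}\nu_i=\Theta_t(1)$ and $\lambda_d\le k/(dm)$, so $\tau=\Theta_t(k/(dm))$. Finally $\nu_{m+j}=\Theta_t(m^{-t})$ for $j\le m$. This gives $\Phi=\Theta_t(\min\{1,d/(km^{t-1})\})$, and we conclude as before.
\end{proof}

\section{Proof of Claim~\ref{claim:go}}

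Let $\mat F$ consist of the first $m$ rows of $\mat F_{d-d_0}$, and put
\[
\mat A=\mat F^\top\diag(\lambda_1,\dots,\lambda_m)\mat F\ \oplus\ \diag(\lambda_{m+1},\dots,\lambda_{m+d_0}).
\]
This matrix has spectrum $\lambda$, and $\mat A_m$ is its first block padded with zeros. The diagonal entries of that block are positive and at most $\frac4d\sum_{i\le m}\lambda_i$. So $\textsc{Go}(\mat A_m)$ selects a support inside the first block.

Suppose the current support $S$ of \textsc{Ipu} lies in the first block. Then the proxy vanishes outside that block. Since $\mat A[S]$ has rank at most $m$, the proxy agrees with $\mat A[S]$ on $S\times S$, and so it has at least $k$ positive diagonal entries. The next support therefore lies in the first block too.

Every such support has value at most $\frac{4k}d\sum_{i\le m}\lambda_i$. The second block gives $\OPT(\mat A)\ge\sum_{i=m+1}^{2m}\lambda_i$. The ratio is thus at most $4k/(dG_1)$. \qed

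\end{document}
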